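# A Short Convergence Proof for the Supervisor-Searcher Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Liu and Dai on their supervisor-searcher gradient algorithm without noise. The objective function is positive, twice continuously differentiable, and strictly convex, with a Lipschitz gradient and a positive-definite Hessian at its minimizer. The supervisor stepsizes are eventually small and have infinite sum. If supervision is relaxed late enough, the algorithm then takes only Barzilai–Borwein steps and converges R-linearly. The proof rests on one inequality, in a norm weighted by a negative power of the Hessian. It needs no convergence theorem for quadratics and no comparison with the iterates for a quadratic model. The conditions on the gradient and the Hessian are used tacitly in the original proof, and we show that neither can be deleted.

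**Key Words.** Supervisor-searcher cooperation, Barzilai–Borwein method, R-linear convergence, weighted norms.

## 1. Introduction

A fast minimization method is often reliable only near a solution, while a robust one is often slow. Liu and Dai (Ref. 1) proposed to let two such methods cooperate. In their SSC-SABB algorithm, a stochastic approximation (SA) step (Ref. 2) supervises the Barzilai–Borwein (BB) step (Ref. 3), and a comparison of function values decides between them.

Their main result, Theorem 4.2 of Ref. 1, concerns problems without noise. It says that, if supervision is relaxed after sufficiently many iterations, then the algorithm converges and is locally as fast as the BB method, at least R-linearly. The purpose of this paper is to prove that theorem simply.

The difficulty lies in the local convergence of the BB method, which need not decrease the function value or the gradient norm. The proofs known to us have two stages. The first treats quadratics, where Raydan (Ref. 4) proved convergence and Dai and Liao (Ref. 5) proved R-linear convergence, both by induction over the eigenvalues. The second compares the true iterates with those for a quadratic model over a block of steps, and then joins the blocks together. This stage is outlined in Ref. 1, with some estimates omitted. See Ref. 6 for a detailed local analysis and Ref. 7 for Hilbert spaces.

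The first stage has since been revisited. Li and Sun (Ref. 8) found a much shorter induction over the eigenvalues, which gives the factor $1-\lambda_{\min}/\lambda_{\max}$. Yang and Yuan deduced R-linear convergence from Raydan's theorem by compactness (Ref. 9). They also obtained it from a Lyapunov function and an induction over the faces of a simplex (Ref. 10). These three proofs are for quadratics. In Ref. 11, Yang and Yuan established the sharp factor $(\lambda_{\max}-\lambda_{\min})/(\lambda_{\max}+\lambda_{\min})$ by means of invariant measures. They carried it over to functions whose gradient is strictly differentiable at the solution, again by comparison over blocks of steps.

We replace both stages by an estimate for a single step. Let $H$ be the positive-definite Hessian at the minimizer, and put $\|v\|=|H^{-p}v|$ with $p$ large. Near the minimizer, the gradients of the nonlinear BB iteration satisfy

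$$\|g_{k+1}\|\le\theta\max(\|g_k\|,\theta\|g_{k-1}\|),\qquad \theta<1.$$

This follows from a scalar inequality and Jensen's inequality. There is no induction over eigenvalues, no quadratic comparison sequence, and no division into blocks.

The mechanism behind the estimate is that of Refs. 4, 5, and 8: a step can amplify a high eigencomponent only if the preceding gradient had substantial lower components. The closest argument is that of Ref. 8, whose recursively defined bounds for the components play the role of our weights. Proving local convergence in an adapted norm is also classical (Ref. 12). Our contribution is the choice of norm and the resulting inequality. The local rate and the smoothness requirement are not new, since Ref. 11 does better in both respects.

The hypotheses call for a comment. The printed statement of Theorem 4.2 of Ref. 1 asks that the function be positive, strictly convex, and three times continuously differentiable, with a minimizer. Its proof uses two more conditions. It invokes Theorem 4.1 of that paper, which assumes a globally Lipschitz gradient. It also applies the quadratic theory to the Taylor model, which requires $H$ to be positive definite. We state both conditions explicitly. If either one is deleted, even the assertion of convergence is false.

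Section 2 recalls the algorithm, and Section 3 contains the whole proof. Section 4, which the proof does not use, gives the two counterexamples.

## 2. SSC Gradient Algorithm

Let $f:R^n\to R$ be positive and differentiable, and write $g_k=\nabla f(x_k)$. We use $|\cdot|$ for the Euclidean norm and the matrix norm that it induces. Throughout, the supervisor stepsizes satisfy

$$t_k>0,\qquad \sum_{k=0}^\infty t_k=\infty .$$

The searcher uses the BB stepsizes

$$\alpha_0=1,\qquad \alpha_k=\frac{|x_k-x_{k-1}|^2}{(x_k-x_{k-1})^T(g_k-g_{k-1})},\quad k\ge1 .$$

Given $x_0$ and numbers $T_k\ge0$, the SSC-SABB algorithm is

$$x_{k+1}=\begin{cases}x_k-t_kg_k,&\text{if } T_kf(x_k-t_kg_k)\le f(x_k-\alpha_kg_k),\\ x_k-\alpha_kg_k,&\text{otherwise.}\end{cases}\tag{1}$$

If $g_k=0$, all later iterates are taken equal to $x_k$. For a strictly convex $f$, the stepsize $\alpha_k$ is defined and positive until this happens. For other functions, we take the SA step whenever $\alpha_k$ is undefined.

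Fix $T>1$. We denote by $\{x_k^N\}$ the sequence generated from $x_0$ with

$$T_k=1\quad\text{for }k\le N,\qquad T_k=T\quad\text{for }k>N .$$

## 3. Global Convergence and Convergence Rate

We begin with strict supervision. The argument is the usual one for gradient descent, as in Theorem 4.1 of Ref. 1.

**Theorem 3.1.** Let $f>0$, and let $\nabla f$ be Lipschitz with constant $L$. Suppose that $T_k\le1$ for all $k$ and $t_k\le1/L$ for all large $k$. Then $\sum t_k|g_k|^2<\infty$. If, in addition, $f$ is strictly convex and has a minimizer $x^*$, then $x_k\to x^*$.

**Proof.** Whichever step is chosen in (1), we have, for large $k$,

$$f(x_{k+1})\le f(x_k-t_kg_k)\le f(x_k)-t_k(1-Lt_k/2)|g_k|^2\le f(x_k)-t_k|g_k|^2/2 .$$

Summation gives the first assertion.

A convex function with a unique minimizer has bounded level sets, so under the additional assumptions $\{x_k\}$ is bounded. Since $\sum t_k=\infty$, some subsequence converges to a stationary point, which must be $x^*$. The eventually monotone sequence $\{f(x_k)\}$ therefore tends to $f(x^*)$. Hence every cluster point of $\{x_k\}$ is $x^*$. $\square$

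The next lemma is the heart of the proof. In it, $u$ and $v$ stand for two consecutive gradients.

**Lemma 3.1.** Let $H$ be symmetric with eigenvalues in $(m,M)$, where $m>0$. Let $\kappa=M/m$ and $1-1/\kappa<\theta<1$. Then there are a norm $\|\cdot\|$ and a number $\epsilon>0$ such that

$$\|(I-\alpha A')v\|\le\theta\max(\|v\|,\theta\|u\|),\qquad\text{where }\alpha=u^Tu/u^TAu,\tag{2}$$

whenever $u\ne0$, $|v|\le\kappa|u|$, $|A-H|\le\epsilon$, and $|A'-H|\le\epsilon$.

**Proof.** Put $q=1-1/\kappa>0$. Choose $\eta>0$ with $q+\eta+\kappa\eta/\theta\le\theta$, and then a positive integer $p$ with $\eta(1+q)^p\ge\kappa$. Define

$$\|v\|=|H^{-p}v| .$$

We have the scalar inequality

$$(1-z)^2\le q^2+\eta^2z^{2p},\qquad 1/\kappa\le z\le\kappa .\tag{3}$$

Indeed, $|1-z|\le q$ if $z\le1+q$, and $|1-z|\le\kappa\le\eta z^p$ otherwise.

Use orthonormal coordinates in which $H=\operatorname{diag}(\lambda_i)$, and let $\beta=u^Tu/u^THu$. Jensen's inequality for the convex function $\lambda^{-2p}$ gives

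$$\beta^{2p}=\Big(\sum_i\lambda_i\frac{u_i^2}{|u|^2}\Big)^{-2p}\le\sum_i\lambda_i^{-2p}\frac{u_i^2}{|u|^2}=\frac{\|u\|^2}{|u|^2}.\tag{4}$$

Take $z=\beta\lambda_i\in[1/\kappa,\kappa]$ in (3), multiply by $\lambda_i^{-2p}v_i^2$, and sum over $i$. With (4), this yields

$$\|(I-\beta H)v\|^2\le q^2\|v\|^2+\eta^2\beta^{2p}|v|^2\le q^2\|v\|^2+\kappa^2\eta^2\|u\|^2 .$$

Finally, $|1/\alpha-1/\beta|\le\epsilon$ and $m<1/\beta<M$, so $\alpha A'-\beta H\to0$ as $\epsilon\to0$, uniformly in $u$, $A$, and $A'$. For small $\epsilon$, we therefore have $\|(\alpha A'-\beta H)v\|\le\eta\|v\|$ for all $v$. Thus

$$\|(I-\alpha A')v\|\le(q+\eta)\|v\|+\kappa\eta\|u\|,$$

and (2) follows from the choice of $\eta$. $\square$

We can now prove the theorem of Liu and Dai.

**Theorem 3.2.** Let $f>0$ be twice continuously differentiable and strictly convex, with minimizer $x^*$. Assume that:

- (A1) $\nabla f$ is Lipschitz with constant $L$;
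- (A2) $H=\nabla^2f(x^*)$ is positive definite.

Suppose that $t_k\le1/L$ for all large $k$, as is the case when $t_k\to0$. Let $T>1$ and $1-\lambda_{\min}(H)/\lambda_{\max}(H)<\theta<1$. Then there are $N_0$ and $C$ such that, for every $N>N_0$, the sequence $\{x_k^N\}$ takes the BB step at every $k>N$ with $x_k^N\neq x^*$, and

$$|x_k^N-x^*|\le C\theta^{k-N},\qquad k>N .$$

In particular, the sequence converges to $x^*$ at least R-linearly. It is as fast as the BB method, since its tail is a BB sequence.

**Proof.** Choose $0<m<\lambda_{\min}(H)$ and $M>\lambda_{\max}(H)$ with $1-m/M<\theta$. Take $\kappa$, $\|\cdot\|$, and $\epsilon$ from Lemma 3.1. Let $B$ be a closed ball about $x^*$, of radius $r>0$ so small that, for all $x,y\in B$,

$$|\nabla^2f(x)-H|\le\epsilon,\qquad mI\preceq\nabla^2f(x)\preceq MI,\qquad f(y)<Tf(x).\tag{5}$$

The last condition can be met because $f(x^*)<Tf(x^*)$.

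Choose $\delta>0$ such that $\|v\|\le\delta$ implies $|v|\le mr/2$. The set

$$U=\{x\in B:\|\nabla f(x)\|\le\delta\}$$

is a neighborhood of $x^*$. Since $|x-x^*|\le|\nabla f(x)|/m$ on $B$,

$$x-\tau\nabla f(x)\in B,\qquad\text{for }x\in U,\ 0\le\tau\le1/m.\tag{6}$$

Let $\{y_k\}$ be generated from $x_0$ with $T_k\equiv1$. By Theorem 3.1 and the inequality $m<L$, there is an $N_0$ such that $y_k\in U$ and $t_k\le1/m$ for $k\ge N_0$. Fix $N>N_0$ and write $x_k=x_k^N$. Then $x_k=y_k$ for $k\le N+1$, so $x_{N-1},x_N,x_{N+1}\in U$.

Whenever $g_j\neq0$ and both $x_j$ and $x_{j+1}=x_j-\tau_jg_j$ lie in $B$, let $A_j$ be the mean of $\nabla^2f$ over the segment joining them. This matrix obeys the Hessian bounds in (5), and

$$g_{j+1}=(I-\tau_jA_j)g_j,\qquad \alpha_{j+1}=g_j^Tg_j/g_j^TA_jg_j\le1/m .\tag{7}$$

Suppose now that $k>N$ and $x_{k-2},x_{k-1},x_k\in U$. We may assume that $g_k\ne0$, since otherwise the sequence stays at $x^*$. By (7), both $\alpha_{k-1}$ and $\alpha_k$ are at most $1/m$. Hence $\tau_{k-1}\le1/m$, and (7) gives $|g_k|\le\kappa|g_{k-1}|$.

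By (6), both trial points in (1) lie in $B$, so (5) forces the BB step. Lemma 3.1, with $u=g_{k-1}$, $v=g_k$, $A=A_{k-1}$, and $A'=A_k$, now gives

$$V_{k+1}\le\theta V_k,\qquad\text{where }V_k=\max(\|g_k\|,\theta\|g_{k-1}\|).$$

As $V_k\le\delta$, it follows that $x_{k+1}\in U$. By induction, the BB step is taken at every $k>N$ until $x^*$ is reached, and $\|g_k\|\le\delta\theta^{k-N-1}$ for all $k>N$. Therefore

$$|x_k-x^*|\le|g_k|/m\le(r/2)\theta^{k-N-1}.\qquad\square$$

## 4. Counterexamples

We show that neither (A1) nor (A2) can be deleted. In both examples, $n=1$, the number $T>1$ is arbitrary, and $t_k\to0$. The function $f$ is positive, strictly convex, and three times continuously differentiable, with minimizer $0$. Nevertheless, $\{x_k^N\}$ fails to converge for every $N$.

In one dimension, the BB trial point is the zero of the secant of $g=f'$ through the last two iterates. We prescribe the secants first and interpolate afterward, as in the cycling example of Ref. 1. See also Ref. 13 for the failure of the BB method on a strongly convex function.

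**Example 4.1.** Here (A2) holds and (A1) fails. Put $\rho=28/33$ and

$$a_0=7,\quad a_1=1,\quad a_{k+2}=-3a_k,$$

$$b_0=6,\quad b_1=33/7,\quad b_{k+2}=-(99/28)b_k .$$

The numbers $a_k$ have no finite cluster point, and the $b_k$ have the same signs and the same order as the $a_k$. Hence there is a smooth $g$ with $g'>0$, $g(0)=0$, and $g(a_k)=b_k$. Let

$$f(x)=1+\int_0^xg,\qquad x_0=a_0,\qquad t_k=5\rho^{\lfloor k/2\rfloor}+1/(k+1).$$

The stepsizes $\sigma_k=(a_k-a_{k+1})/b_k$ satisfy $\sigma_{2j}=\rho^j$ and $\sigma_{2j+1}=(14/3)\rho^j$. Moreover,

$$\sigma_k=(a_k-a_{k-1})/(b_k-b_{k-1}),\qquad k\ge1,$$

by direct calculation for $k=1,2$ and by scaling for the other $k$. Thus $\{a_k\}$ is the BB sequence from $x_0$.

For odd $k$, the SA trial point from $a_k$ crosses the origin and lands beyond $a_{k+1}$, because $t_k>\sigma_k$. For even $k$, it crosses the origin and lands beyond $a_{k+2}$, because $(a_k-a_{k+2})/b_k=(14/3)\rho^{k/2}<t_k$. In the even case, we also have

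$$f(a_{k+2})-1\ge|a_{k+2}-a_{k+3}|\,|b_{k+3}|>|a_{k+1}|\,|b_{k+1}|\ge f(a_{k+1})-1 .$$

So the BB trial point always has the smaller function value. Hence $x_k^N=a_k$ for all $k$ and $N$, and $|x_k^N|\to\infty$.

**Example 4.2.** Here (A1) holds and (A2) fails. Let $\gamma=2^{-10}$, and let $j_0$ be large. For $j\ge j_0$, define

$$w_j=2^{-j},\qquad v_j=(1+\gamma)w_{j+1},\qquad J_j=[w_j-w_j^3,\,w_j+w_j^3],$$

$$h_{j_0}=w_{j_0}^{10},\qquad h_{j+1}=\gamma h_j(1+w_{j+1})/(1+v_j).$$

Then $h_j\le w_j^{10}$. Put $P_j=(w_j,h_j)$ and $Q_j=(v_j,\gamma h_j)$. The line $P_jQ_j$ meets the horizontal axis at $w_{j+1}$, and the line $Q_jP_{j+1}$ meets it at $-1$. All constants in the $O$-terms below are independent of $j$ and $j_0$.

We first form a polygonal graph over $x>0$. For $|x-w_j|\le2w_j^3$, use the line through $P_j$ and $(v_j,0)$. For $|x-v_j|\le2w_j^3$, use the line through $Q_j$ and $(-1,0)$. Join these pieces by segments, and extend the rightmost piece to $+\infty$.

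The pieces with index $j$ rise by $O(h_jw_j^2)$, whereas $h_j-\gamma h_j$ and $\gamma h_j-h_{j+1}$ are at least a constant times $h_jw_j$. Hence the graph is strictly increasing. Its slopes on $[w_{j+1},w_j]$ are $O(h_j/w_j)=O(w_j^9)$.

Round the corners at $w_j\pm2w_j^3$ and $v_j\pm2w_j^3$ by local convolution with a fixed even, nonnegative mollifier, scaled to radius $w_j^3$. This changes nothing on $J_j$ or at $v_j$, and it produces second derivatives of size $O(w_j^6)$. Call the result $g$, and set $g(x)=x^3/(1+x^2)$ for $x\le0$. Then $g$ is twice continuously differentiable, strictly increasing, and Lipschitz, with $g(0)=g'(0)=0$. Let

$$f(x)=c+\int_0^xg,\qquad x_0=w_{j_0},\qquad t_k=1/(k+1),$$

where $c>0$ is so large that $f(y)<Tf(x)$ for $x,y\in[-2,2]$.

Fix any $N$. The first two iterates lie in $J_{j_0}$. Suppose that two consecutive iterates lie in $J_j$, and call the later one $x$. With $d=w_j-v_j$, the next two BB points are $v_j$ and

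$$z(x)=v_j-\frac{\gamma d\,(x-v_j)}{x-v_j-\gamma d}.$$

We have $z(w_j)=w_{j+1}$, and $z'(x)=(\gamma d)^2/(x-v_j-\gamma d)^2\le1/16$ on $J_j$. Thus $z=z(x)$ satisfies $|z-w_{j+1}|\le w_{j+1}^3/2$. Both BB steps are accepted, since the competing SA steps have length $O(h_j)$ and end farther from $0$ on the same side.

Next, $g(z)=h_{j+1}+O(h_jw_j^2)$. The secant through $v_j$ and $z$ therefore has $1+O(w_j)$ times the slope of $Q_jP_{j+1}$, so the next BB trial point is $-1+O(w_j)$. There are two cases at this iteration $k$.

- (i) If $k\le N$, the trial point is rejected. Then $z$ and the SA iterate $z-O(h_j)$ both lie in $J_{j+1}$.
- (ii) If $k>N$, this BB step and the next two are accepted, by the choice of $c$. The latter two use secants with slopes near $1/2$. They give two consecutive iterates of the form $z-O(h_j)$, both in $J_{j+1}$.

The argument therefore repeats for every $j\ge j_0$, and case (ii) occurs for all large $j$. Hence both $0$ and $-1$ are cluster points of $\{x_k^N\}$.

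## 5. Conclusions

Near a minimizer with positive-definite Hessian, each BB step contracts a weighted norm of the pair of consecutive gradients. This one estimate keeps the iterates near the minimizer, where the relaxed test accepts every BB step, and it gives the R-linear rate. Together with the standard descent argument for a Lipschitz gradient, it proves the theorem of Liu and Dai. As in Ref. 1, the analysis concerns the case without noise.
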